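\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\abs}{abs}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\title{Emulation of Deep ReLU and Quadratic-Programming Controllers by Spiking Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neuromorphic controllers act on a plant through spikes of a fixed amplitude $\alpha$. Emulation guarantees are available when the feedback law is supplied as analog currents to one layer of neurons. This paper treats controllers whose computation is itself carried out by spikes. We consider networks of any depth whose layers are rectified linear units (ReLUs) or strictly convex quadratic programs with fixed matrices, each feasible for all values of its inputs. Every ReLU and every constraint is replaced by one non-leaky integrate-and-fire neuron whose potential has a sufficiently deep floor. We first prove that the integral error is $O(\alpha)$ per visit of the input to a cell of a fixed polyhedral partition. We then show that, for real-analytic plants with constant input and output matrices, the closed-loop trajectory error is $O(\alpha)$ on finite horizons, uniformly on compact sets. Within the region of attraction of an equilibrium with Hurwitz linearization, this holds for all time. In open loop there is an obstruction: a finite non-leaky network with bounded firing rate and affine or rectified affine input currents has bounded integral error only for maps with one hidden ReLU layer. For inputs with bounded $k$-th derivative, the error of the proposed networks grows at rate $O(\alpha^{k/(k+1)})$, and this exponent is exact for nonlinear bias-free controllers.
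\end{abstract}

\section{Introduction}

Neuromorphic control aims to close feedback loops with networks of neurons that exchange spikes and need no clock. Petri, Scheres, Steur and Heemels \cite{petri} gave a systematic design method for such loops. They showed that an integrate-and-fire neuron emulates a rectified linear unit (ReLU), in the sense that the integral of the error never exceeds the spike amplitude $\alpha$. For a linear time-invariant (LTI) plant under stabilizing static output feedback, they deduced that the spiking loop stays within $O(\alpha)$ of the ideal one. They also emulated piecewise affine functions of one variable, and listed nonlinear plants and spiking inputs to the neurons among the open directions. Eilers and Pfister \cite{eilers} have since obtained stability and emulation bounds for nonlinear plants and leaky neurons. Spiking communication and graded spikes are studied in \cite{comm} and \cite{graded}.

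In \cite{petri,eilers} each neuron converts a given analog current into a spike train, and no neuron receives spikes from another. Many controllers of interest require more. A deep ReLU network composes several layers, and a model predictive controller (MPC) solves a quadratic program (QP) \cite{bemporad}. Can the spikes do this computation while the $O(\alpha)$ guarantee is retained?

Related results exist outside control. ReLU networks are routinely converted to spiking ones for constant inputs \cite{cao,rueckauer}. For varying inputs in discrete time, Oh and Lee \cite{oh} show that leaky networks track rate networks up to a residual error, and that non-leaky ones lag behind. Moser and Lunglmayr \cite{moser} bound the propagation of spike-train perturbations in the integral (Alexiewicz) norm. Laterally coupled neurons have been linked to QPs in \cite{barrett,mancoo}, and their time-averaged rates are proved to converge for constant data in \cite{tang,chou}. To our knowledge, none of these works gives a first-order error bound for a varying input or a closed loop.

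This paper answers the question for layered controllers made of ReLUs and everywhere feasible QPs. The spiking network has one neuron per ReLU or constraint, and it uses no filter, leak or periodic reset. Each membrane potential has a floor, a familiar feature of neuron models \cite{fusi,cao}, placed a sufficiently large multiple of $\alpha$ below zero. There are three main results.
\begin{enumerate}
\item The integral error is at most a constant times $\alpha$ for each visit of the input to a cell of a fixed polyhedral partition, however long the visit lasts (Theorem~\ref{thm:approx}). No constraint qualification is needed. For ReLU networks the floors and constants are explicit (Proposition~\ref{prop:relu}).
\item The dependence on the number of visits cannot be removed. Non-leaky networks of bounded rate with affine or rectified affine currents achieve the time-uniform bound of \cite{petri} exactly for the maps with one hidden layer (Theorem~\ref{thm:nogo}, Corollary~\ref{cor:shallow}). That bound thus fails for $\max\{0,y_1,y_2\}$.
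\item In closed loop with a real-analytic plant having constant input and output matrices, the trajectory error is nevertheless $O(\alpha)$, at every depth. The bound is uniform in time on compact subsets of the region of attraction of an equilibrium with Hurwitz linearization (Theorem~\ref{thm:loop}).
\end{enumerate}

The first result rests on viewing a layer as a dual active-set method \cite{goldfarb}. A related view of an idealized network with constant input appears in \cite{chou}. Between two pivots we control the spikes with a form of the perceptron cycling theorem \cite{block}. The third result uses a uniform bound on switchings in the spirit of Sussmann \cite{sussmann} and Shen \cite{shen}. Both auxiliary facts are proved here in the form needed.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $\one$ for the vector of ones. Inequalities, the absolute value $\abs(\cdot)$ and the parts $[q]_\pm=\max\{0,\pm q\}$ act entrywise. The set of measurable, locally bounded signals on $[0,\infty)$ is $\LL$. An integral $\int_s^t$ of a signal with Dirac impulses is taken over $(s,t]$.

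Let $G\in\R^{N\times d}$ have rows of unit length. Define
\begin{align*}
\Q_G&=\{q\in\R^N: Gp\ge q\text{ for some }p\in\R^d\},\\
\pi_G(q)&=\arg\min\{|p|^2: Gp\ge q\},\qquad q\in\Q_G.
\end{align*}
The map $\pi_G$ is positively homogeneous and globally Lipschitz on $\Q_G$ \cite{yen}. By Farkas' lemma, $\Q_G$ is cut out by finitely many inequalities $\lambda^\top q\le0$ with $\lambda\ge0$. Note that $\pi_I(q)=[q]_+$, so a ReLU layer is a special QP.

Let $\HH$ be a finite family of nonconstant affine functions. A \emph{cell} of $\HH$ is a maximal set on which every member has constant sign ($+$, $-$ or $0$). For a signal $\bar y$, let $S(\bar y;s,t)\in\{1,2,\dots,\infty\}$ be the least number of subintervals into which $[s,t]$ can be divided so that $\bar y$ stays in one cell on the interior of each.

\section{System and neuromorphic controller}

Consider the plant
\begin{equation}
\dot x=f(x)+Bu,\qquad y=Cx,\label{eq:plant}
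\end{equation}
with $x\in\R^{n_x}$, $u\in\R^{n_u}$, $y\in\R^{n_y}$ and $f$ real analytic. The controller to be emulated is the map $g$ defined by
\begin{equation}
\begin{aligned}
q_l&=E_ly+c_l+\textstyle\sum_{k<l}W_{lk}p_k,\\
p_l&=\pi_{G_l}(q_l),\qquad l=1,\dots,L,\\
g(y)&=\textstyle\sum_lD_lp_l .
\end{aligned}\label{eq:ann}
\end{equation}
It is \emph{bias-free} if all $c_l$ vanish. Networks with QP layers appear in \cite{amos}.

\begin{ass}\label{ass}
For each $l$, the vector $q_l$ in \eqref{eq:ann} belongs to $\Q_{G_l}$ for all values of $y,p_1,\dots,p_{l-1}$.
\end{ass}

ReLU layers always satisfy Assumption~\ref{ass}. Hence every continuous piecewise affine map has a representation of this kind \cite{arora}. Under the assumption, $g$ is globally Lipschitz.

The spiking network has one neuron for each row of each $G_l$. Neuron $i$ has potential $\xi_i$, threshold $\alpha>0$, floor $-\alpha\beta_i\le0$ and spike train $\alpha\sum_j\delta(t-t_{i,j})$. Collecting the potentials and spike trains of layer $l$ in $\xi_l$ and $\sigma_l$, we set
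\begin{equation}
\begin{aligned}
\dot\xi_l&=E_ly+c_l+\textstyle\sum_{k<l}W_{lk}G_k^\top\sigma_k-G_lG_l^\top\sigma_l+\dot\Lambda_l,\\
u&=\textstyle\sum_lD_lG_l^\top\sigma_l .
\end{aligned}\label{eq:snn}
\end{equation}
The term $\Lambda$ enforces the floors: $\Lambda_i$ is nondecreasing and grows only when $\xi_i=-\alpha\beta_i$. Since $G_lG_l^\top$ has unit diagonal, a spike lowers the potential of its own neuron by $\alpha$. A ReLU layer has no lateral connections.

When a potential reaches $\alpha$, the layers are processed in increasing order at that instant. Layer $l$ first receives the total jump caused by the earlier layers. Its neurons with $\xi_i\ge\alpha$ then fire one at a time, selected by any fixed rule, until none is left. After the incoming jump and after each spike, potentials below their floors are raised to them. We call this last operation \emph{clipping}.

The potentials are \emph{admissible} if $-\alpha\beta_i\le\xi_i<\alpha$ for every neuron and $\xi_l\in\Q_{G_l}$ for every layer. Zero potentials are admissible.

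\begin{rem}
The depth of the floor matters. Without a floor, a ReLU neuron with current $-1$ on $[0,1]$ and $+1$ on $(1,2]$, started at zero, does not fire. Its integral error is $1$ for every $\alpha$. With the floor at zero, a neuron that receives two alternating spike trains of equal rate, with weights $+1$ and $-1$, fires at every excitatory spike. The corresponding ReLU output is zero.
\end{rem}

\section{Emulation-based approach}

We compare \eqref{eq:plant}, \eqref{eq:snn} with the ideal loop
\begin{equation}
\dot{\bar x}=f(\bar x)+Bg(C\bar x),\qquad\bar x(0)=x(0).\label{eq:ideal}
\end{equation}
The analysis has two steps.

\emph{Step 1:} We bound the integral of $u-g(\bar y)$, for an arbitrary comparison signal $\bar y$, in terms of the number of cells that $\bar y$ visits and its distance from $y$ (Section~\ref{sec:approx}). This avoids any count of the cells visited by the measured output, which may jump at every spike.

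\emph{Step 2:} We show that the ideal output $\bar y=C\bar x$ makes a uniformly bounded number of visits on bounded time intervals (Section~\ref{sec:loop}).

Section~\ref{sec:limits} shows why an open-loop estimate alone cannot give the result.

\section{Approximation properties of multilayer spiking networks}\label{sec:approx}

The next theorem is proved in Appendix~\ref{app:approx}.

\begin{thm}\label{thm:approx}
Let Assumption~\ref{ass} hold. There exist floor depths $\beta_i$, a constant $M$, and a finite family $\HH$ on each cell of which $g$ is affine, all depending only on the data in \eqref{eq:ann}, such that the following holds for all $\alpha>0$, all admissible initial potentials and all inputs $y\in\LL$.
\begin{enumerate}
\item[(i)] The network \eqref{eq:snn} is well defined for all $t\ge0$, and its potentials are admissible once each instant has been processed. The number of spikes in $[0,t]$ is at most
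\[
M+\frac M\alpha\int_0^t\big(|y|+\max_l|c_l|\big).
\]
\item[(ii)] For every $\bar y\in\LL$ and all $0\le s<t$,
\begin{equation}
\Big|\int_s^t\big(u-g(\bar y)\big)\Big|\le M\alpha\,S(\bar y;s,t)+M\int_s^t|y-\bar y|.\label{eq:main}
\end{equation}
\end{enumerate}
\end{thm}

Take $\bar y=y$ in \eqref{eq:main}. While the input stays in one cell, the error is at most $M\alpha$, whatever the size, speed or duration of the input. Other choices of $\bar y$ cover inputs that change cells arbitrarily often.

\begin{cor}\label{cor:rate}
In the setting of Theorem~\ref{thm:approx}, for each integer $k\ge1$ there is $M_k$ such that every $C^k$ input with $|y^{(k)}|\le1$ satisfies
\[
\Big|\int_0^t\big(u-g(y)\big)\Big|\le M_k\big(\alpha+\alpha^{k/(k+1)}t\big),\qquad t\ge0.
\]
\end{cor}

\begin{proof}
On consecutive intervals of length $\tau=\alpha^{1/(k+1)}$, let $\bar y$ be the Taylor polynomial of $y$ of degree $k-1$. Then $|y-\bar y|\le\tau^k$. On each interval, a member of $\HH$ evaluated along $\bar y$ vanishes identically or has at most $k-1$ zeros. Hence $S(\bar y;0,t)\le(1+t/\tau)(1+k|\HH|)$. Apply \eqref{eq:main} and the Lipschitz continuity of $g$.
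\end{proof}

For laterally coupled layers the proof gives very conservative constants, which may be doubly exponential in the number of constraints. For ReLU networks there is a simple design rule, proved in Appendix~\ref{app:relu}.

\begin{prop}\label{prop:relu}
Let all $G_l=I$. Stack the layers, so that \eqref{eq:ann} reads $p=[Ey+c+Wp]_+$ with $W$ strictly lower triangular. Put $\Gamma=(I-\abs W)^{-1}$ and $h=\Gamma\one$. Then Theorem~\ref{thm:approx} holds for any floors $\beta\ge h-\one$, and
\begin{multline}
\abs\int_s^t\big(\sigma-p(\bar y)\big)\le\alpha h+\alpha\,S(\bar y;s,t)\,\Gamma(\one+\beta)\\
+\Gamma\int_s^t\abs\big(E(y-\bar y)\big).\label{eq:explicit}
\end{multline}
\end{prop}

\section{Limits of open-loop emulation}\label{sec:limits}

Unlike the bound in \cite[Theorem 1]{petri}, the bound in Corollary~\ref{cor:rate} grows with time. We now show that this growth occurs for a large class of architectures, including recurrent ones.

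\begin{defn}
A \emph{non-leaky network} has finitely many potentials $\xi_i\in[\underline\xi_i,\overline\xi_i)$, where $\underline\xi_i=-\infty$ is allowed, and continuous input currents $\varphi_i:\R^{n_y}\to\R$. Between spikes, $\dot\xi_i=\varphi_i(y)$, with reflection at $\underline\xi_i$. When some $\xi_i$ reaches $\overline\xi_i$, at least one spike is emitted and the potentials are reset. The emitted spikes and the reset are arbitrary fixed functions of all the potentials. The output $u$ is any signal, possibly with impulses, determined by the spike trains. The network has \emph{bounded rate} if for each $R$ there is $\rho$ such that inputs with $|y|\le R$ cause at most $\rho(1+t)$ spikes in $[0,t]$.
\end{defn}

This class contains the networks of \cite{petri} and those of Theorem~\ref{thm:approx}. The next theorem, proved in Appendix~\ref{app:nogo}, concerns the \emph{drift}
\[
\Delta(y)=\limsup_{t\to\infty}\frac1t\Big|\int_0^t\big(u-g(y)\big)\Big|.
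\]

\begin{thm}\label{thm:nogo}
Consider a non-leaky network and a continuous $g:\R^{n_y}\to\R$ that is not a linear combination of $1$ and the currents $\varphi_i$.
\begin{enumerate}
\item[(i)] If the network has bounded rate, then $\Delta(y)>0$ for some bounded $C^\infty$ input $y$.
\item[(ii)] Suppose that $g$ and all $\varphi_i$ are positively homogeneous, that $\overline\xi_i-\underline\xi_i\ge\alpha$, and that the number of spikes in $[0,t]$ is at most $\rho_0+\rho\alpha^{-1}\int_0^t|y|$. Then for each $k\ge1$ some bounded $C^\infty$ input with $|y^{(k)}|\le1$ has
\[
\Delta(y)\ge c\,\alpha^{k/(k+1)},
\]
where $c>0$ depends only on $g$, the $\varphi_i$, $\rho$ and $k$.
\end{enumerate}
\end{thm}

Thus a time-uniform bound requires all of the nonlinearity of $g$ to be present in the analog currents.

\begin{cor}\label{cor:shallow}
Let $g$ be continuous. There is a non-leaky network of bounded rate, with affine or rectified affine currents, such that $\sup_t|\int_0^t(u-g(y))|<\infty$ for every bounded input, if and only if $g$ is a finite sum $\sum_jd_j[w_j^\top y+b_j]_+$.
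\end{cor}

\begin{proof}
Affine functions are sums of this form, so necessity follows from Theorem~\ref{thm:nogo}(i). For sufficiency, use one neuron of \cite[Theorem 1]{petri} for each term.
\end{proof}

If \eqref{eq:ann} is bias-free, the currents in \eqref{eq:snn} are linear and Theorem~\ref{thm:approx}(i) gives the spike count required in Theorem~\ref{thm:nogo}(ii). The exponent in Corollary~\ref{cor:rate} is therefore exact for every nonlinear bias-free controller.

\section{Emulation and practical stability of the closed-loop system}\label{sec:loop}

The inputs used in Theorem~\ref{thm:nogo} change cells faster and faster as $\alpha\to0$. The ideal loop cannot generate such signals, as the next proposition shows. For Lipschitz piecewise affine systems, a uniform bound on mode switchings is due to Shen \cite{shen}. The version needed here is proved in Appendix~\ref{app:switch}.

\begin{prop}\label{prop:switch}
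Let $g$ be continuous and affine on each cell of $\HH$. Let $T>0$ and let $\mathcal X\subset\R^{n_x}$ be compact. There is $S_0$ such that $S(C\bar x;0,T)\le S_0$ for every solution of \eqref{eq:ideal} that stays in $\mathcal X$ on $[0,T]$. If $f$ is linear, one may take $\mathcal X=\R^{n_x}$.
\end{prop}

\begin{thm}\label{thm:loop}
Consider \eqref{eq:plant}, \eqref{eq:snn} under Assumption~\ref{ass}, with floors as in Theorem~\ref{thm:approx} and admissible initial potentials. Let $\mathcal K\subset\R^{n_x}$ be compact.
\begin{enumerate}
\item[(i)] If the solutions of \eqref{eq:ideal} from $\mathcal K$ exist on $[0,T]$, there are $\gamma,\alpha_0>0$ such that, for all $\alpha\le\alpha_0$ and $x(0)\in\mathcal K$, the spiking solution exists on $[0,T]$ and satisfies
\begin{equation}
|x(t)-\bar x(t)|\le\gamma\alpha.\label{eq:track}
\end{equation}
If $f$ is linear, this holds for all $\alpha>0$ and all $x(0)\in\R^{n_x}$ with a single $\gamma$.
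\item[(ii)] Suppose that $g$ is affine near $0$, that the origin is an equilibrium of \eqref{eq:ideal} with Hurwitz Jacobian, and that $\mathcal K$ lies in its region of attraction. Then there are $\gamma,\alpha_0>0$ such that \eqref{eq:track} holds for all $t\ge0$, all $\alpha\le\alpha_0$ and all $x(0)\in\mathcal K$.
\end{enumerate}
The constants do not depend on the initial potentials.
\end{thm}

\begin{proof}
(i) The ideal solutions stay in a compact set $\mathcal X$. Let $L_f$ be a Lipschitz constant of $f$ on its closed $1$-neighborhood, and put $\tilde x=x-\bar x$. Suppose that $|\tilde x|\le1$ on $[0,t)$, where $t\le T$. Then $y$ is bounded, so $[0,t]$ contains finitely many spikes by Theorem~\ref{thm:approx}(i). Inequality \eqref{eq:main} with $\bar y=C\bar x$ and Proposition~\ref{prop:switch} give
\[
|\tilde x(t)|\le\|B\|MS_0\,\alpha+\big(L_f+M\|B\|\|C\|\big)\int_0^t|\tilde x|.
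\]
Gr\"onwall's inequality yields \eqref{eq:track} on $[0,t]$. If $\gamma\alpha<1$, the solution and the bound therefore extend to $[0,T]$. For linear $f$ the constants $L_f$ and $S_0$ are global, and the restriction $|\tilde x|\le1$ is not needed.

(ii) Choose $T$, and then a ball $\mathcal B$ of radius $\varepsilon$ about $0$, so that the time-$T$ map of \eqref{eq:ideal} is Lipschitz on $\mathcal B$ with constant $1/2$. Choose $T_0$ with $|\bar x(T_0)|\le\varepsilon/2$ for all initial states in $\mathcal K$. Put $t_j=T_0+jT$ and $e_j=|\tilde x(t_j)|$. By (i), $e_0\le\gamma_0\alpha$.

If $e_j\le\varepsilon/2$, then $x(t_j)\in\mathcal B$. The potentials at $t_j$ are admissible, so (i) applies with the compact set $\mathcal B$ and the ideal solution restarted at $x(t_j)$. It gives
\[
e_{j+1}\le e_j/2+\gamma_1\alpha .
\]
For small $\alpha$, induction yields $e_j\le\max\{\gamma_0,2\gamma_1\}\alpha\le\varepsilon/2$ for all $j$. Between the times $t_j$, use (i) and the Lipschitz dependence of ideal solutions on their initial states.
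\end{proof}

The order $\alpha$ cannot be improved in general, since $\bar x$ is continuous and an isolated output spike displaces $x$ by a fixed multiple of $\alpha$. For LTI plants we also obtain a global statement, in which $g$ need not be affine near the origin.

\begin{cor}\label{cor:ges}
In the setting of Theorem~\ref{thm:loop}, let $f$ be linear and let \eqref{eq:ideal} be globally exponentially stable. There are $c,\lambda,\gamma>0$ such that, for all $\alpha>0$ and all $x(0)$,
\[
|x(t)|\le ce^{-\lambda t}|x(0)|+\gamma\alpha,\qquad t\ge0.
\]
\end{cor}

\begin{proof}
Choose $T$ with $|\bar x(T)|\le|\bar x(0)|/2$ for all ideal solutions. Theorem~\ref{thm:loop}(i), restarted at the times $jT$, gives $|x((j+1)T)|\le|x(jT)|/2+\gamma_1\alpha$. It also gives $|x(t)|\le c_1|x(jT)|+\gamma_1\alpha$ on $[jT,(j+1)T]$. Iterating proves the claim.
\end{proof}

\section{Examples}

\subsection{A map that needs two layers}

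The map $g(y)=\max\{0,y_1,y_2\}$ equals $p_1+p_2$, where $p_1=[y_1]_+$ and $p_2=[y_2-p_1]_+$. Proposition~\ref{prop:relu} gives $h=(1,2)^\top$ and allows $\beta=(0,1)^\top$. The two neurons then satisfy
\[
\Big|\int_s^t\big(u-g(y)\big)\Big|\le\alpha\big(3+4S(y;s,t)\big).
\]
The set where $g$ is not differentiable consists of three half-lines. For a map with one hidden layer this set is a union of whole lines, so $g$ is not such a map, as observed in \cite{mukherjee}. By Corollary~\ref{cor:shallow}, no network of the type considered there emulates $g$ with bounded integral error.

\subsection{Model predictive control}

Let $y=x$, and let $g(x)$ consist of the first $n_u$ entries of the minimizer of
\[
\tfrac12v^\top Pv+v^\top Fx\quad\text{subject to}\quad A_cv\le b_c+B_cx.
\]
Here $P$ is positive definite, $A_c$ has $n_c$ nonzero rows, and the problem is feasible for every $x$. This covers linear MPC with hard input bounds and quadratically softened state constraints, applied as a continuous-time feedback. With $p=P^{1/2}(v+P^{-1}Fx)$, the problem is to minimize $|p|^2$ subject to
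\[
-A_cP^{-1/2}p\ge-b_c-(B_c+A_cP^{-1}F)x.
\]
After the rows are normalized, this is one layer of \eqref{eq:ann}. The first $n_u$ entries of the remaining linear term $-P^{-1}Fx$ require $2n_u$ ReLUs. The controller is therefore emulated by $n_c+2n_u$ neurons, however many regions its explicit solution has. The constraint normals may be linearly dependent.

If $b_c>0$, then $g$ is linear near the origin. If moreover $f(0)=0$ and this linear gain stabilizes the linearized plant, Theorem~\ref{thm:loop}(ii) applies on every compact subset of the region of attraction.

\section{Conclusions}

Non-leaky integrate-and-fire neurons with suitable floors emulate ReLU networks of any depth and everywhere feasible QP layers, with one neuron per unit or constraint. The integral error is $O(\alpha)$ per visit to a cell. In open loop these errors accumulate for some inputs. In closed loop with the analytic plant \eqref{eq:plant}, the number of visits per unit time is bounded on compact sets, and the first-order guarantee known for linear feedback is recovered.

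The results assume Dirac impulses, instantaneous transmission and exact weights. Relaxing these assumptions is left for future work, as are practical floor depths for QP layers and programs that are feasible only on part of the state space.

\appendices

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

The first lemma is a form of the perceptron cycling theorem \cite{block}. Convex constructions of a similar kind are used for the Skorokhod problem in \cite{dupuis}.

\begin{lem}\label{lem:cycle}
For each finite set $\mathcal A\subset\R^d$ of unit vectors there is $\kappa$ with the following property. Let $\theta>0$, and let a path $\eta$ start at $0$ and consist of finitely many jumps and absolutely continuous arcs. Suppose that each jump, and the velocity at almost every time, is a nonnegative combination of vectors $a\in\mathcal A$ with $a^\top\eta\le\theta$, where for a jump $\eta$ is evaluated at its end. Then $|\eta|\le\kappa\theta$.
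\end{lem}

\begin{proof}
By scaling, take $\theta=1$. Let $V$ range over the subspaces spanned by subsets of $\mathcal A$, including $\{0\}$, and let $P_V$ be the orthogonal projection onto $V^\perp$. Let $\epsilon>0$ be the minimum of $|P_Va|$ over all $V$ and all $a\in\mathcal A\setminus V$. Choose $0=\omega_0<\omega_1<\dots<\omega_d$ with $\epsilon\sqrt{\omega_{k+1}-\omega_k}>1+\sqrt{\omega_k}$, and set
\[
\Psi(\eta)=\max_V\big(|P_V\eta|^2+\omega_{\dim V}\big).
\]

Suppose that $V$, of dimension $k$, attains the maximum at $\eta$, and that $a^\top\eta\le1$. We claim that $a^\top P_V\eta\le0$. This is clear if $a\in V$. Otherwise, comparison with $\{0\}$ gives $|\eta-P_V\eta|^2\le\omega_k$, so $a^\top P_V\eta\le1+\sqrt{\omega_k}$. Comparison with $V+\R a$ gives
\[
(a^\top P_V\eta)^2/|P_Va|^2\ge\omega_{k+1}-\omega_k,
\]
so $|a^\top P_V\eta|>1+\sqrt{\omega_k}$. The claim follows.

For a jump $\zeta$ ending at $\eta$, we obtain $\Psi(\eta-\zeta)\ge\Psi(\eta)-2\zeta^\top P_V\eta\ge\Psi(\eta)$. On an arc, $\frac d{dt}\Psi(\eta)=2\dot\eta^\top P_V\eta\le0$ almost everywhere, with $V$ a maximizer at that time. Hence $|\eta|^2\le\Psi(\eta)\le\Psi(0)\le\omega_d$.
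\end{proof}

\subsection{Well-posedness of one layer}

We divide potentials, inputs and spike trains by $\alpha$, so that the threshold is $1$, and drop the layer index. Let $a_1^\top,\dots,a_N^\top$ be the rows of $G$, and let $\mu\ge1$ be a Lipschitz constant of $\pi=\pi_G$. Since $\pi(-[q]_-)=0$,
\begin{equation}
|\pi(q)|\le\mu\,|[q]_+|,\qquad q\in\Q_G.\label{eq:hoffman}
\end{equation}

Let $Q(t)$ be the integral of the input from $y$, the bias and the earlier layers, and let $U(t)$ be the vector of spike counts. We assume that $Q$ has finitely many jumps on bounded intervals, each of norm at most $r$, that it is locally Lipschitz apart from these jumps, and that all its increments lie in $\Q_G$.

A \emph{moment} is a time together with a stage of the processing at that time: before the incoming jump, after it, or after one of the spikes. Clipping is included in each step. For moments $s\le t$, with $|_s^t$ denoting increments,
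\begin{equation}
\xi|_s^t=Q|_s^t-GG^\top U|_s^t+\Lambda|_s^t.\label{eq:balance}
\end{equation}

\begin{lem}\label{lem:wp}
Put $m=\mu(\sqrt N+r)$. Suppose that all $\beta_i$ exceed a constant depending only on $G$ and $r$. Then the layer is well defined from admissible potentials, and $\xi\in\Q_G$ and $\xi\le m\one$ at all moments. The number of spikes in $[0,t]$ is at most $m^2+2m\mu\operatorname{Var}_{[0,t]}Q$.
\end{lem}

\begin{proof}
Require $\beta_i\ge m$. For each of the finitely many vectors $\lambda\ge0$ defining $\Q_G$, also require $\lambda_i\beta_i>\one^\top\lambda$ whenever $\lambda_i>0$. We show that the properties $\xi\in\Q_G$ and $|\pi(\xi)|\le m$ persist. They imply $\xi\le G\pi(\xi)\le m\one$.

Between events $\xi\le\one$. If $\lambda^\top\xi>0$, then no neuron with $\lambda_i>0$ is at its floor, so $\lambda^\top\dot\xi=\lambda^\top\dot Q\le0$. Thus $\xi$ stays in $\Q_G$, and \eqref{eq:hoffman} gives $|\pi(\xi)|\le m$. An incoming jump also keeps $\xi$ in $\Q_G$, and \eqref{eq:hoffman} again gives $|\pi(\xi)|\le m$ before clipping. Clipping does not change $\pi(\xi)$, because $G\pi(\xi)\ge-m\one$ shows that the minimizer stays feasible.

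If neuron $i$ fires and $p=\pi(\xi)$, then $a_i^\top p\ge\xi_i\ge1$. The point $p-a_i$ is feasible for $\xi-Ga_i$, and $|p-a_i|^2\le|p|^2-1$. So each spike lowers $|\pi(\xi)|^2$ by at least $1$. Apart from spikes, the variation of $\xi$ is at most that of $Q$, and $|\pi(\xi)|^2$ increases by at most $2m\mu\operatorname{Var}Q$. This proves the count, which excludes infinitely many spikes in finite time.
\end{proof}

\subsection{The error of one layer}

Let $I\subset\{1,\dots,N\}$ index linearly independent rows, with $I=\emptyset$ allowed. Define linear functions of $q$ by
\[
z^I=(G_IG_I^\top)^{-1}q_I,\qquad p^I=G_I^\top z^I,\qquad v^I=q-Gp^I,
\]
with $p^\emptyset=0$. Note that $v^I_i=0$ for $i\in I$. Let $\HH_G$ consist of all components of all $z^I$ and $v^I$ that are not identically zero.

Fix a cell of $\HH_G$ that contains a point $q_*\in\Q_G$. Call $I$ a \emph{basis} if $z^I>0$ on this cell, and call $j$ \emph{violated} for $I$ if $v_j^I>0$ there. The empty set is a basis. We use three consequences of the Karush--Kuhn--Tucker (KKT) conditions.

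(a) \emph{The cell lies in $\Q_G$, and $\pi$ is linear on it.} By the KKT conditions and Carath\'eodory's theorem, $\pi(q_*)$ is a positive combination of linearly independent active rows. These form a basis $I$ with no violated index. The same signs then give $\pi=p^I$ on the whole cell.

(b) \emph{If $I$ is a basis, then $|p^I-\pi(q)|\le\mu|[v^I]_+|$ on the cell.} Indeed, $p^I$ satisfies the KKT conditions for $\pi(q-[v^I]_+)$.

(c) \emph{If $j$ is violated for a basis $I$, there is a basis $I'\subset I\cup\{j\}$ with $|p^{I'}(q_*)|>|p^I(q_*)|$.} Indeed, $p^I(q_*)$ is the unique point of least norm under the constraints in $I$, and it violates constraint $j$. The point of least norm under the constraints in $I\cup\{j\}$ exists because $q_*\in\Q_G$, and its norm is strictly larger. As in (a), it equals $p^{I'}(q_*)$ for a basis $I'\subset I\cup\{j\}$.

\begin{lem}\label{lem:layer}
Suppose that all $\beta_i$ exceed a constant depending only on $G$ and $r$. There is $M'$, depending only on $G$, $r$ and $\beta$, with the following property. Let $\bar q$ be bounded and measurable on $[t_a,t_b]$, with values almost everywhere in one cell of $\HH_G$ contained in $\Q_G$. If
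\begin{equation}
\Big|\,Q|_s^t-\int_s^t\bar q\,\Big|\le r\quad\text{for }t_a\le s\le t\le t_b,\label{eq:noise}
\end{equation}
then $|G^\top U|_{t_a}^{t_b}-\int_{t_a}^{t_b}\pi(\bar q)|\le M'$.
\end{lem}

\begin{proof}
Divide the interval into phases, each with a basis. The first phase has $I=\emptyset$. A phase ends at $t_b$, or at the moment just before a violated neuron $j$ fires. In the second case the next phase starts at that moment, with the basis $I'$ from (c). No basis can recur, so there are at most $2^N$ phases.

Consider a phase with basis $I$ and first moment $t_0$. Suppose that $\xi_i(t_0)\ge-b$ for all $i\in I$, where $b\ge0$. Put
\[
\eta(t)=G^\top U|_{t_0}^t-\int_{t_0}^tp^I(\bar q).
\]
Inequality \eqref{eq:noise} extends to moments by taking left limits. With \eqref{eq:balance} it gives, for moments $s\le t$ in the phase,
\begin{equation}
\xi|_s^t=\int_s^tv^I(\bar q)-G\eta|_s^t+\Lambda|_s^t+e,\qquad|e|\le r.\label{eq:phase}
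\end{equation}
Let $\theta=b+m+r$ and $R=\kappa\theta$, with $\kappa$ from Lemma~\ref{lem:cycle} for $\mathcal A=\{\pm a_i\}$. We claim that $|\eta|\le R$ throughout the phase, provided that
\begin{equation}
\min_i\beta_i\ge b+r+2R+3.\label{eq:deep}
\end{equation}
Suppose that $|\eta|\le R+1$ up to a moment $t$. We check the hypotheses of Lemma~\ref{lem:cycle} up to $t$, and for a spike that follows $t$ within the phase.

\emph{Arcs.} Let $i\in I$. Since $v_i^I=0$, \eqref{eq:phase} gives $\xi_i\ge-b-R-1-r>-\beta_i$, so $\Lambda_i$ is constant. Then \eqref{eq:phase} and $\xi_i\le m$ give $-a_i^\top\eta\le\theta$. The velocity $\dot\eta=\sum_{i\in I}z_i^I(\bar q)(-a_i)$ is therefore of the required form.

\emph{Jumps.} The path $\eta$ jumps only at spikes. Let neuron $i$ fire just after the moment $t$, so that $\xi_i(t)\ge1$. It is not violated, so $v_i^I\le0$. If it had been at its floor during the phase, then \eqref{eq:phase}, applied from the last such moment, would give
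\[
\xi_i(t)\le-\beta_i+2(R+1)+r<0.
\]
Hence $\Lambda_i$ has been constant, and \eqref{eq:phase} gives $a_i^\top\eta(t)\le m+r-1$. The spike adds $a_i$ to $\eta$, after which $a_i^\top\eta\le\theta$.

Lemma~\ref{lem:cycle} thus improves the bound from $R+1$ to $R$, also after each jump. By continuity on the arcs, the claim follows.

At the end of the phase, $\xi_i\ge-b-R-r$ for $i\in I$, and the entering neuron has $\xi_j\ge1$. The next phase therefore satisfies our hypothesis with $b$ replaced by $b+\kappa(b+m+r)+r$. Starting from $b=0$ and iterating $2^N$ times, we obtain bounds on $b$ and $R$ that depend only on $G$ and $r$, and not on the floors. Floors deep enough for \eqref{eq:deep} can thus be fixed for all phases at once.

Finally, if $j$ is violated, \eqref{eq:phase} bounds the integral of $v_j^I(\bar q)$ over the phase by $m+\beta_j+R+r$. By (b), the phase contributes at most
\[
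R+\mu N\big(m+\max_j\beta_j+R+r\big)
\]
to the error. Summing over the phases proves the lemma.
\end{proof}

\subsection{Composition of the layers}

We first construct $\HH$ by induction on the layers. Suppose that $p_1,\dots,p_{l-1}$ are affine in $y$ on each cell of the current family. Then $q_l$ agrees on each cell with an affine map. Add to the family all nonconstant compositions of members of $\HH_{G_l}$ with these maps. On each new cell, $q_l(y)$ stays in one cell of $\HH_{G_l}$, and $p_l$ is affine by (a).

Call an interval \emph{good} if $\bar y$ stays in one cell of $\HH$ on its interior and the integral of $|y-\bar y|$ over it is at most $\alpha$. Subintervals of good intervals are good. We choose the floors layer by layer so that, for every $\bar y$ and every good interval $[s,t]$,
\begin{equation}
\Big|\int_s^t\big(G_l^\top\sigma_l-p_l(\bar y)\big)\Big|\le M_l\alpha.\label{eq:ind}
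\end{equation}

Suppose that the earlier layers are well defined and satisfy \eqref{eq:ind}. On good intervals, layer $l$ then satisfies \eqref{eq:noise} with
\[
\bar q=q_l(\bar y)/\alpha,\qquad r=\|E_l\|+\textstyle\sum_{k<l}\|W_{lk}\|M_k.
\]
Sufficiently short intervals are good for $\bar y=0$, so all jumps of $Q$ have norm at most $r$. Since $\Q_{G_l}$ is a closed convex cone, Assumption~\ref{ass} implies that it contains $E_ly+c_l$ and the range of each $W_{lk}$. It thus contains the increments of $Q$. Lemmas~\ref{lem:wp} and~\ref{lem:layer} now provide floors for layer $l$, its well-posedness, and \eqref{eq:ind}. The spike count of Lemma~\ref{lem:wp}, applied layer by layer, proves (i).

Any interval $[s,t]$ can be divided into at most $S(\bar y;s,t)+\alpha^{-1}\int_s^t|y-\bar y|$ good intervals. Summing \eqref{eq:ind} over them proves (ii). \hfill$\Box$

\section{Proof of Proposition~\ref{prop:relu}}\label{app:relu}

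Scale so that $\alpha=1$. A neuron without lateral connections fires finitely often when its input has finite variation, so the network is well defined. Note that $h=\one+(\abs W)h$. Define recursively
\[
X_i=\xi_i+O_i,\qquad O_i=\sum_{j<i}\big(W_{ij}[X_j]_++[W_{ij}]_-h_j\big).
\]
By induction, $0\le O_i\le h_i-1$ and $-\beta_i\le X_i\le h_i$ between events. In particular, $X_i\le0$ whenever $\xi_i$ is at its floor.

At an event, $[X_i]_+$ decreases by exactly the number of spikes of neuron $i$. Indeed, if this holds for all $j<i$, then the incoming jump of $\xi_i$ is cancelled by the jump of $O_i$. After that, clipping can only raise $X_i$ to a nonpositive value, and spikes lower it to a nonnegative value.

Between events, put $\hat p_i=\frac d{dt}[X_i]_+$ and $\hat q=Ey+c+W\hat p$. Let $\chi_i$ be the indicator of $\{X_i>0\}$. Then $\dot X_i=\hat q_i+\dot\Lambda_i$ and $\hat p_i=\chi_i\hat q_i$ almost everywhere, and
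\begin{equation}
\int_s^t\sigma_i=\int_s^t\hat p_i-[X_i]_+\big|_s^t.\label{eq:gate}
\end{equation}
Since $\abs\hat p\le\Gamma\abs(Ey+c)$, this gives the spike count in Theorem~\ref{thm:approx}(i).

Consider an interval on which $\bar y$ stays in one cell, and write $q=q(\bar y)$ and $p=p(\bar y)$. Every $q_i$ has constant sign there, because $v^\emptyset=q$. Let $m_i$ be the larger of $\int[\hat p_i-p_i]_+$ and $\int[\hat p_i-p_i]_-$ over the interval, and define $m_i'$ in the same way from $\hat q_i-q_i$. Then
\[
m'\le(\abs W)m+\int\abs\big(E(y-\bar y)\big).
\]
In all cases $[\hat p_i-p_i]_+\le[\hat q_i-q_i]_+$. For the negative part there are two cases.

If $q_i\le0$, then $p_i=0$, and \eqref{eq:gate} gives $\int\hat p_i\ge-h_i$. Hence $\int[\hat p_i]_-\le m_i'+h_i$.

If $q_i\ge0$, then $[\hat p_i-p_i]_-\le[\hat q_i-q_i]_-+(1-\chi_i)\hat q_i$. The function $\min\{X_i,0\}$ takes values in $[-\beta_i,0]$, has derivative $(1-\chi_i)\hat q_i+\dot\Lambda_i$, and jumps only upward. Hence $\int(1-\chi_i)\hat q_i\le\beta_i$.

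In both cases $m_i\le m_i'+1+\beta_i$. Therefore $m\le\Gamma(\one+\beta+\int\abs(E(y-\bar y)))$. Summing over the $S(\bar y;s,t)$ intervals and using \eqref{eq:gate} gives \eqref{eq:explicit}. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:nogo}}\label{app:nogo}

We construct two inputs that produce the same spikes and different integrals of $g$.

By hypothesis, there are finitely many points $y_j$ and weights $d_j$ with
\[
\sum_jd_j=0,\quad\sum_jd_j\varphi_i(y_j)=0\ \ \forall i,\quad\sum_jd_jg(y_j)\ne0.
\]
Take a smooth path on $[0,1]$ that vanishes near both ends and rests for a while at each $y_j$. Change the resting times by $\pm\varepsilon d_j$, with $\varepsilon$ small. This gives smooth paths $\psi^\pm$ on $[0,1]$ such that $\int\varphi_i(\psi^+)=\int\varphi_i(\psi^-)$ for all $i$, while $d_*:=|\int g(\psi^+)-\int g(\psi^-)|>0$. Let $w^\pm$ be the concatenation
\[
\psi^+,\ \psi^-,\ \psi^\pm,\ \psi^+,\ \psi^-
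\]
on $[0,5]$. A \emph{block} is one of the two signals $aw^\pm(t/\tau)$, $0\le t\le5\tau$.

For (i), take $a=1$ and $\tau$ small. For (ii), take $a=c_1\tau^k$ and $a\tau=c_2\alpha$. Here $c_1$ is so small that the $k$-th derivatives of the blocks are bounded by $1$, and $c_2$ is small in terms of $\rho$, $w^\pm$ and the $\varphi_i$. In both cases we can ensure two properties. First, the integral of $|\varphi_i|$ over a block is less than $\overline\xi_i-\underline\xi_i$. Second, if $y^+$ is the periodic repetition of the $+$ block, then at most $n/2+O(1)$ of its first $n$ blocks contain a spike.

Fix a neuron, and let $J^\pm(t)$ be the integral of its current from the start of the $\pm$ block. Until the first spike of the network, its potential is
\[
\max\Big\{\xi(0)+J^\pm(t),\ \underline\xi+J^\pm(t)-\min_{[0,t]}J^\pm\Big\}.
\]
By the first property, the second entry stays below threshold. So whether the block contains a spike depends only on the initial potentials and the numbers $\max J^\pm$. If it contains none, the final potential depends only on $\xi(0)$, $J^\pm(5\tau)$ and $\min J^\pm$.

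These three numbers are the same for both signs. Indeed, all five pieces have the same total current, so $J^+=J^-$ outside the middle piece. Moreover, each value of $J^\pm$ in the middle piece lies between its values at the corresponding points of the earlier and the later copy of $\psi^\pm$. The extreme values are therefore attained outside the middle piece.

Let $y^-$ be obtained from $y^+$ by replacing every spike-free block by the $-$ block. By induction on the blocks, $y^+$ and $y^-$ produce the same spikes, and hence the same output. Over the first $n$ blocks, their integrals of $g$ differ by at least $(n/2-O(1))a\tau d_*$. So one of the two inputs has drift at least $ad_*/20$. In case (ii), $a$ is a constant multiple of $\alpha^{k/(k+1)}$. \hfill$\Box$

\section{Proof of Proposition~\ref{prop:switch}}\label{app:switch}

Write $\bar y=C\bar x$. We prove the following by induction on the size of $\HH'\subset\HH$: the number $S$ is uniformly bounded on closed intervals $J\subset[0,T]$ in whose interior no member of $\HH\setminus\HH'$ vanishes along $\bar y$. For $\HH'=\emptyset$ we have $S=1$, and the case $\HH'=\HH$ is the proposition. The constants below depend only on the system, $\HH$ and $\mathcal X$, since there are finitely many subfamilies and sign patterns.

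\emph{Step 1: a chain of differential inequalities.} Let $\phi$ be the vector of the members of $\HH'$. The signs of the other members define an open convex set $\Omega$, and $\bar y(J)\subset\overline\Omega$. Let $g_0$ be the affine map that agrees with $g$ on some open cell in $\Omega$. Any two open cells in $\Omega$ are joined by a segment that crosses hyperplanes of $\HH'$ one at a time. By continuity, at each crossing the affine piece of $g$ changes by a constant vector times a member of $\HH'$. Hence $|g-g_0|\le L_1|\phi|$ on $\overline\Omega$.

Define analytic maps by $\Phi_0(x)=\phi(Cx)$ and
\[
\Phi_{k+1}(x)=\frac{\partial\Phi_k}{\partial x}(x)\big(f(x)+Bg_0(Cx)\big).
\]
The ring of analytic germs at a point is Noetherian. So near each point, for some $\nu$, the components of $\Phi_\nu$ are combinations of those of $\Phi_0,\dots,\Phi_{\nu-1}$ with analytic coefficients. Differentiating gives the same for every larger $\nu$. By compactness, there is one $\nu\ge2$ with $|\Phi_\nu|\le L_2\sum_{k<\nu}|\Phi_k|$ on $\mathcal X$. If $f$ is linear, the $\Phi_k$ are affine, and the Cayley--Hamilton theorem gives this inequality on all of $\R^{n_x}$.

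Along $\bar x$ on $J$ we therefore have
\begin{equation}
\begin{aligned}
|\dot\Phi_k-\Phi_{k+1}|&\le L_3|\Phi_0|,\qquad k<\nu-1,\\
|\dot\Phi_{\nu-1}|&\le L_3\textstyle\sum_{k<\nu}|\Phi_k|.
\end{aligned}\label{eq:chain}
\end{equation}
If $\Phi_0,\dots,\Phi_{\nu-1}$ all vanish at one time, then $\Phi_0\equiv0$ on $J$ by Gr\"onwall's inequality, and $S=1$. We exclude this case from now on.

\emph{Step 2: an expansion valid at all scales.} Fix $t_0\in J$, put $b_k=\Phi_k(\bar x(t_0))/k!$, and let $t\in J$ with $\varepsilon=|t-t_0|\in(0,1]$. The functions
\[
Y_k(s)=(t-t_0)^k\,\Phi_k\big(\bar x(t_0+s(t-t_0))\big),\qquad 0\le k<\nu,
\]
satisfy $Y_k'=Y_{k+1}+O(\varepsilon|Y|)$ on $[0,1]$ by \eqref{eq:chain}, where $Y_\nu:=0$. Gr\"onwall's inequality gives, in the maximum norm,
\[
\Big|\Phi_0(\bar x(t))-\sum_{k<\nu}b_k(t-t_0)^k\Big|_\infty\le L_4\,\varepsilon\max_{k<\nu}|b_k|_\infty\varepsilon^k.
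\]
After dividing $J$ into a bounded number of pieces, we may assume that its length is at most $\min\{1,1/(2L_4)\}$.

Let $\mathcal I_k$ be the interval of those $\varepsilon>0$ for which $|b_k|_\infty\varepsilon^k>4\nu|b_j|_\infty\varepsilon^j$ for all $j\ne k$. By the expansion, the component of $\Phi_0$ in which $b_k$ is largest in modulus has no zero $t\in J$ with $|t-t_0|\in\mathcal I_k$. All sufficiently small $\varepsilon$ lie in one $\mathcal I_k$. If $\varepsilon$ lies in no $\mathcal I_k$, then the largest term is within a factor $4\nu$ of another one. Such $\varepsilon$ are therefore covered by at most $\nu^2$ intervals of the form $[\varepsilon_1,4\nu\varepsilon_1]$.

\emph{Step 3: counting.} Let $Z\subset J$ be a finite set such that every component of $\Phi_0$ has a zero in each closed interval between consecutive points of $Z$. We claim that $|Z|\le(16\nu)^n$, where $n=\nu^2+2\nu$.

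Suppose not. Divide the convex hull of $Z$ into $16\nu$ equal parts, keep the points in the most populated part, and repeat. This gives $Z=Z_0\supset\dots\supset Z_n$ with $|Z_n|\ge2$. Take $t_0\in Z_n$. Each $Z_i$ contains a point whose distance from $t_0$ lies between half the diameter of $Z_i$ and that diameter. We obtain $n+1$ distances with successive ratios at least $8\nu$.

Apply Step 2 at $t_0$. Each of the $\nu^2$ exceptional intervals contains at most one of these distances. Each $\mathcal I_k$ contains at most two, one from each side of $t_0$, because two points of $Z$ on the same side would enclose a zero of every component. So there are at most $n$ distances, a contradiction.

\emph{Step 4: the induction.} Let $t_1$ be the left end of $J$. Let $t_{i+1}$ be the largest $t\in J$ such that some component of $\Phi_0$ has no zero in $(t_i,t)$. Step 2 at $t_i$ shows that $t_{i+1}>t_i$ until the right end of $J$ is reached. Unless $t_{i+1}$ is that end, every component has a zero in $[t_i,t_{i+1}]$. By Step 3, this divides $J$ into at most $(16\nu)^n$ intervals. In the interior of each, some member of $\HH'$ has no zero along $\bar y$, so the induction hypothesis applies. \hfill$\Box$

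\end{document}
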